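# When Adversarial Training Starts to Oscillate: A Sharp Onset Time for Smoothed Attacks in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) with cheap attacks often behaves well for a long time, after which the input curvature of the model explodes. We prove that this happens in a kernel model of AT, and we determine when. We study population gradient flow for the binary cross-entropy on a torus of fixed dimension $d$, for arbitrary smooth positive class densities with non-constant log-odds. The kernel is stationary with spectrum of order $|\xi|^{-2s}$, where $s>\max\{d/2,3/2\}$. The initialization is Gaussian of regularity $m$, where $\max\{s,2\}<m<2s-1$. The attack takes $k\ge1$ full gradient-sign steps with a smoothed sign, and its radius $\epsilon$ tends to zero.

The attack reads the gradient at one point, while the model is updated at another point about $\epsilon^k$ away. This lag is a phase shift, and it makes the learning rate negative for some frequencies of order $\epsilon^{-k}$. We show that the model first approaches the Bayes logit in $C^2$. Its Hessian error then follows an explicit Gaussian field until the mean curvature is within a polylogarithmic factor of $1/\epsilon$. With probability tending to one, this takes time

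$$(1+o(1))\,\frac{1+k(m-2)}{\Gamma}\;\epsilon^{-1-k(2s-2)}\log\frac1\epsilon ,$$

where $\Gamma>0$ is explicit. Extra steps therefore postpone the explosion, but no fixed number of them prevents it. The results concern curvature and do not cover the later loss of robust accuracy.

## 1 Introduction

Adversarial training replaces each input by an attacked version before updating the model [8, 15]. Since attacks are expensive, one would like to use very few steps, as in the fast gradient sign method (FGSM). Such training can fail abruptly after a long period of apparent success, which is called catastrophic overfitting [20]. Experiments tie the failure to a loss of local linearity [1] and to an explosion of the input curvature [16].

Kim, Kim, Seo and Shin [12] examined AT through the frequencies of the input-output map. They observed that high-frequency errors persist and that predictions oscillate near the data. They related this to the frequency principle (F-principle), according to which low frequencies are learned first [17, 21], and proposed phase-shifted heads [5] to speed up the high ones. Their theorem bounds the size of the high-frequency part of the loss gradient. The bound has the same form with and without an attack, and it does not say whether that part of the gradient reduces the error. This leaves open what an attack does to each frequency, and where the oscillations come from.

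In this work, we answer these questions in the kernel regime, for smoothed attacks of small radius $\epsilon$. The attack adds a diffusion term to the training dynamics. Because the attack stops after finitely many steps, this term carries a phase factor, and at high frequencies the factor can change its sign. The F-principle makes these frequencies very slow, which produces a long delay before they become visible. Under the assumptions of Section 2, our contributions are as follows.

- We follow the nonlinear dynamics from random initialization and prove a formula for the late-time Hessian, with an explicit rate for each position and frequency (Theorem 3.2).
- We prove that, for every admissible distribution and every number $k$ of full attack steps, the mean curvature grows from order one to $\epsilon^{-1}/\mathrm{polylog}(1/\epsilon)$. We find the time this takes, including its leading constant (Proposition 3.1 and Theorem 3.3).
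- We show that the usual random start for FGSM does not prevent the explosion when the smoothing is small. We also show that, to leading order, adding scalar Fourier heads can only bring it forward (Corollary 4.1).

## 2 Background of Adversarial Training

**Data.** Inputs lie in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and labels are $y=\pm1$. The joint densities $p_\pm$ are smooth and positive. The target is the Bayes logit $g=\log(p_+/p_-)$, which we assume is not constant. With $\sigma(u)=1/(1+e^{-u})$, put

$$\rho=\frac{p_+p_-}{p_++p_-}=p_y\,\sigma(-yg)=(p_++p_-)\,\sigma'(g).\tag{2.1}$$

**Attack.** Let $U$ be a bounded random vector, independent of the data. Let $\Psi_U:\mathbb R^d\to\mathbb R^d$ be smooth and depend measurably on $U$. We assume that $\Psi_U$ and each of its derivatives are bounded uniformly in $U$. We also assume that $D\Psi_U(v)$ is symmetric and positive definite, uniformly in $U$ and locally uniformly in $v$. The $k$-step attack on a model $f$ is $\mathcal A_k$, where

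$$\mathcal A_0(x)=x-y\epsilon U,\qquad \mathcal A_{j+1}(x)=x-y\epsilon\,\Psi_U\big(\nabla f(\mathcal A_j(x))\big).\tag{2.2}$$

There are two main examples, each with a fixed smoothing parameter $\tau>0$.

- *Iterated FGSM.* Take $U=0$ and $\Psi(v)_i=\tanh(v_i/\tau)$. With the sign in place of $\tanh$, this is FGSM for $k=1$, and in general it is $\ell_\infty$ projected gradient descent (PGD) with step size $2\epsilon$. The Euclidean version is $\Psi(v)=v/\sqrt{\tau^2+|v|^2}$.
- *FGSM with a random start* [20], the attack used in [12]. Take $k=1$, $U$ uniform on $[-1,1]^d$, and a step size $\alpha\epsilon$ with $0<\alpha<2$. Let $c_i^\pm$ be $U_i\pm\alpha$ clipped to $[-1,1]$, and set $\Psi_U(v)_i=\frac12(c_i^++c_i^-)+\frac12(c_i^+-c_i^-)\tanh(v_i/\tau)$.

**Training.** Define the residual $R(f)$ by

$$\int\chi\,R(f)=\sum_{y}\mathbb E_U\int y\,\sigma\big(-yf(\mathcal A_k(x))\big)\,\chi(\mathcal A_k(x))\,p_y(x)\,dx\tag{2.3}$$

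for test functions $\chi$. This is the negative gradient of the cross-entropy on the attacked data, with the attack held fixed as in practice. A model that is linear in its parameters, as in the neural tangent kernel regime [11], evolves by

$$\partial_tf_t=KR(f_t),\tag{2.4}$$

where $K$ is its kernel operator.

Fix $s>\max\{d/2,3/2\}$ and write

$$\ell=\epsilon^k,\qquad \gamma=\epsilon\,\ell^{2s-2},\qquad L=\log(1/\epsilon),\qquad\langle\xi\rangle=(1+|\xi|^2)^{1/2}.$$

We take $K$ to be the Fourier multiplier $\lambda(\xi)=\lambda_0(\xi)\varphi(\ell\xi)$. The base spectrum $\lambda_0$ is smooth, even and positive, and

$$|\partial^\nu\lambda_0(\xi)|\le C_\nu\langle\xi\rangle^{-2s-|\nu|},\qquad \lambda_0(\xi)=|\xi|^{-2s}\big(1+O(|\xi|^{-1})\big)\ \text{ as }|\xi|\to\infty .$$

Matérn kernels are examples. For $d\ge3$ this includes the Laplace kernel, with $2s=d+1$, which is also the decay rate of ReLU tangent kernels on the $d$-sphere [4]. The gain $\varphi\ge1$ is smooth, even and equal to $1$ outside a compact set. It represents phase-shifted heads, and the reader may take $\varphi=1$ until Section 4.

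**Initialization.** Fix $m$ with $\max\{s,2\}<m<2s-1$. Let $\widehat{f_0}(\xi)=\langle\xi\rangle^{-m-d/2}Z_\xi$ for $\xi\in\mathbb Z^d$. The $Z_\xi$ are standard complex Gaussians, independent except for $Z_{-\xi}=\overline{Z_\xi}$, and $Z_0$ is real.

Everything except $\epsilon$ is fixed, and $\epsilon\to0$.

## 3 F-principle in Adversarial Training

We first give the rate at which each frequency is learned, and then the time at which oscillations take over. Proofs are in the Supplementary Materials.

### 3.1 The training dynamics in the frequency domain

Define the following quantities, all of which depend on $U$:

$$M=D\Psi_U(\nabla g),\qquad b=(M\nabla^2g)^{k-1}\big(\Psi_U(\nabla g)-U\big),\qquad v_y=-(-y)^k\ell\,b .$$

Near the target, $v_y$ is the leading term of the lag $\mathcal A_{k-1}-\mathcal A_k$. The learning rate of frequency $\xi$ at position $x$ will be

$$a(x,\xi)=\lambda(\xi)\rho(x)\Big(1+\epsilon\sum_y\mathbb E_U\big[\xi^\top M(x)\xi\;e^{i\xi\cdot v_y(x)}\big]\Big).\tag{3.1}$$

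The first term is the usual F-principle. The second is due to the attack, and it damps errors when $|\xi|\ll1/\ell$. For $\ell|\xi|$ bounded away from zero, we have

$$\operatorname{Re}a(x,\xi)=-\gamma\big(G(x,\ell\xi)+O(\epsilon)\big),\tag{3.2}$$

where

$$G(x,\zeta)=-2\rho(x)\varphi(\zeta)|\zeta|^{-2s}\,\mathbb E_U\big[\zeta^\top M(x)\zeta\,\cos(\zeta\cdot b(x))\big].$$

Set

$$\Gamma=\sup_{x,\ \zeta\ne0}G(x,\zeta),\qquad S(t)=\ell^{m-2}e^{\Gamma\gamma t}.$$

The function $G$ is negative for small $\zeta$ and tends to zero for large $\zeta$, so a positive supremum is attained. For example, if $d=1$, $U=0$ and $\varphi=1$, then

$$\Gamma=2\max_x\big(\rho M|b|^{2s-2}\big)\cdot\max_{\theta>0}\frac{-\cos\theta}{\theta^{2s-2}}.$$

**Proposition 3.1.** *For every distribution as in Section 2, $\Gamma>0$ in both of the following cases:*

1. *$U=0$, $\Psi(0)=0$, and $k\ge1$ is arbitrary.*
2. *The attack is FGSM with a random start, and $\tau$ is small enough in terms of $g$ and $\alpha$.*

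**Theorem 3.2.** *Assume the setting of Section 2 and $\Gamma>0$. There are constants $c_0,C_0>0$ and deterministic smooth functions $g_\epsilon$, with $\|g_\epsilon-g\|_{C^2}=O(\epsilon)$, such that the following holds.*

*For every $N>0$ there is $C_N>0$ with this property. Define $T$ by $S(T)=\epsilon^{-1}L^{-C_N}$. Almost surely, for all small enough $\epsilon$, the solution of (2.4) exists in $C^2$ on $[0,T]$, and:*

1. *For $\epsilon^{-1/4}\le t\le1/\gamma$, we have $\|f_t-g\|_{C^2}\le\epsilon^{c_0}$.*
2. *For $1/\gamma\le t\le T$, we have $\|f_t-g\|_{C^1}\le L^{-N}$ and $\|\nabla^2(f_t-g_\epsilon)\|_\infty\le L^{C_0}S(t)$.*
3. *For $1/\gamma\le t\le T$, we have $\|\nabla^2(f_t-g_\epsilon)-V_t\|_\infty\le L^{-N}S(t)$, where*
$$V_t(x)=-\sum_{\xi\in\mathbb Z^d}\xi\xi^\top e^{-ta(x,\xi)}\,\widehat{f_0}(\xi)\,e^{i\xi\cdot x}.\tag{3.3}$$

The series (3.3) is summed over smooth dyadic blocks. Part 1 says that training first succeeds. Part 3 says that the dominant error afterwards is the part of the initialization near frequency $1/\ell$, amplified at the rates (3.1).

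### 3.2 Quantifying the time of the curvature explosion

The relevant scale for curvature is $1/\epsilon$. Well below it, the gradient is nearly constant on each $\epsilon$-ball, and the iteration (2.2) is a contraction.

**Theorem 3.3.** *Assume the setting of Section 2 and $\Gamma>0$. Fix $1\le p\le\infty$ and a sufficiently large constant $C_*$. Let $T_{\rm ex}$ be the first time at which $\|\nabla^2f_t\|_{L^p}\ge\epsilon^{-1}L^{-C_*}$. Each of the following holds with probability tending to one.*

1. *The explosion time satisfies*
$$T_{\rm ex}=\frac{\big(1+k(m-2)\big)\log(1/\epsilon)+O(\log\log(1/\epsilon))}{\Gamma\,\epsilon^{1+k(2s-2)}}.\tag{3.4}$$
2. *For fixed $0<u<1+k(m-2)$, at time $t=uL/(\Gamma\gamma)$,*
$$\|\nabla^2f_t\|_{L^p}=\epsilon^{-\max\{0,\ u-k(m-2)\}+o(1)} .$$
3. *Suppose $k=1$ and let $\delta$ be uniform on $[-\epsilon,\epsilon]^d$. At a deterministic time $T$ of the form (3.4),*
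$$\mathbb E_\delta\|\nabla f_T(\cdot+\delta)-\nabla f_T\|_{L^2}^2\ge L^{-O(1)} .$$

Since $p=1$ is allowed, the explosion is visible in the mean curvature. The quantity in part 3 is an unnormalized form of the gradient misalignment measured in [1]. It is $O(\epsilon^2)$ during the period in Theorem 3.2(1).

Up to constants, each extra attack step multiplies the explosion time by $\epsilon^{-(2s-2)}$. A stronger F-principle, meaning a larger $s$, also delays the explosion. Neither removes it.

Throughout the range of Theorem 3.2(2), the model remains $C^1$-close to the Bayes logit. The clean loss therefore gives no warning. It also means that our theorems stop before any substantial loss of robust accuracy.

## 4 Consequences for Phase-shifted Adversarial Training

The simplest phase-shifted model adds heads $c_\omega e^{i\omega\cdot x}$ to the base model. The amplitudes are trainable scalars, start at zero, and satisfy $c_{-\omega}=\overline{c_\omega}$. Giving head $\omega$ the learning rate $\lambda_0(\omega)(\varphi(\ell\omega)-1)$ produces the kernel of Section 2. We write $\Gamma(\varphi)$ and $T_{\rm ex}(\varphi)$ to show the dependence on the gain.

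**Corollary 4.1.** *If $\Gamma(1)>0$, then in probability*

$$\frac{T_{\rm ex}(\varphi)}{T_{\rm ex}(1)}\longrightarrow\frac{\Gamma(1)}{\Gamma(\varphi)}\le1 .$$

*The limit equals $1$ if $\varphi(\zeta)=1$ whenever $|\zeta|\ge\pi/(2\sup|b|)$. It is at most $1/\varphi(\zeta_*)$ if $(x_*,\zeta_*)$ attains $\Gamma(1)$.*

*Proof.* The gain multiplies $G$ by $\varphi\ge1$, and $G\le0$ when $|\zeta|\le\pi/(2\sup|b|)$. Apply (3.4). ∎

Heads below the critical frequency thus leave the explosion time unchanged to leading order. Heads that speed up the most unstable frequency by some factor shorten it by at least that factor. The algorithm of [12] also learns shared features and resamples its frequencies, and the corollary does not cover those mechanisms.

## 5 Related Work

### 5.1 Adversarial Training

Catastrophic overfitting was identified by Wong et al. [20]. Andriushchenko and Flammarion [1] showed experimentally that random starts do not prevent it and that it coincides with a drop in gradient alignment. They also proved an alignment bound at initialization. Ortiz-Jimenez et al. [16] documented the curvature explosion and induced it by modifying the data. Pan [18] recently reported a drift of the weights that the training loss barely registers. These works describe the phenomenon that motivates Theorem 3.3. We are not aware of a published derivation of its onset time for general distributions.

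For wide networks, Gao et al. [7] bound the loss against the training attack, and Li and Telgarsky [13] obtain near-optimal adversarial error with an ideal attack. Fu and Wang [6] derive kernel dynamics for an attack defined by a gradient flow. Our subject is the long-time effect of stopping the attack after finitely many steps.

### 5.2 F-Principle in Standard Training

After the empirical work [17, 21], Luo et al. [14] proved high-frequency bounds for general networks. Linear frequency dynamics were proposed by Zhang et al. [22], and Basri et al. [3] showed that the rates depend on the local data density. The first term of (3.1) is of this kind. The second term is what distinguishes AT.

Our proof uses classical tools: Littlewood–Paley theory [2], freezing of coefficients, and a bootstrap from linear to nonlinear instability as in Guo and Strauss [10] and Grenier [9]. The idea that a linear instability governs the early formation of patterns is familiar from spinodal decomposition [19].

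## 6 Conclusion

In the kernel model studied here, an attack with $k$ full steps introduces a lag of order $\epsilon^k$. The lag turns slow learning into slow exponential growth at frequencies of order $\epsilon^{-k}$. This yields a delayed curvature explosion for every admissible distribution, at a time that can be computed from the data, the kernel, the attack and the regularity of the initialization.

The analysis requires fixed dimension, population gradients and a smoothed sign. It does not treat PGD with small steps, or initializations as rough as a random ReLU network. It ends a polylogarithmic factor below curvature $1/\epsilon$, and the fully nonlinear stage beyond that point remains open.

## 7 Supplementary Materials

### 7.1 Preliminaries

We identify functions on $\mathbb T^d$ with periodic functions on $\mathbb R^d$. A norm without a subscript is the supremum norm. We always take $\epsilon$ small.

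**Dyadic blocks.** Let $P_\Lambda$, for $\Lambda=1,2,4,\dots$, be a smooth Littlewood–Paley decomposition with real even symbols $\psi_\Lambda$. Here $\psi_1$ is supported in $|\xi|\le2$, and the other $\psi_\Lambda$ are supported in $\Lambda/2\le|\xi|\le2\Lambda$. Let $\tilde\psi_\Lambda$ be the sum of $\psi_\Lambda$ and its neighbors.

Suppose that a symbol $\phi$ is supported in $|\xi|\le4\Lambda$ and satisfies $|\partial^\nu\phi|\le Q\Lambda^{-|\nu|}$ for $|\nu|\le d+2$. Integration by parts bounds its convolution kernel by $|\check\phi(z)|\le CQ\Lambda^d(1+\Lambda|z|)^{-d-2}$. Hence

$$\int_{\mathbb R^d}(1+\Lambda|z|)\,|\check\phi(z)|\,dz\le CQ.\tag{7.1}$$

In particular, $\|P_\Lambda Ku\|\le C\Lambda^{-2s}\|u\|$. We use Bernstein's inequalities [2] freely.

**The initialization.** The variable $P_\Lambda f_0(x)$ is Gaussian with variance at most $C\Lambda^{-2m}$. By Bernstein's inequality, $\|P_\Lambda f_0\|$ is at most twice its maximum on a grid of $C\Lambda^d$ points. A union bound and the Borel–Cantelli lemma give, almost surely,

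$$\|P_\Lambda f_0\|\le C\Lambda^{-m}\log(2\Lambda)\quad\text{for all }\Lambda.\tag{7.2}$$

Thus $f_0\in C^2\cap H^s$. In Sections 7.1 and 7.3 we fix such an $f_0$. Multiplicative constants may depend on it, but exponents of $L$ and $\epsilon$ do not.

**The residual and its derivative.** Let $\mathcal O=\{f\in C^2:\epsilon\|\nabla^2f\|<c\}$ for a small constant $c$. Differentiating (2.2) gives $\|D\mathcal A_j-I\|\le C\epsilon\|\nabla^2f\|$ on $\mathcal O$, so each $\mathcal A_j$ is a diffeomorphism. The attacked densities are

$$q_{y,U}=\frac{p_y}{\det D\mathcal A_k}\circ\mathcal A_k^{-1}=p_y+O\big(\epsilon(1+\|\nabla^2f\|)\big).\tag{7.3}$$

With $q_y=\mathbb E_Uq_{y,U}$, we have $R(f)=q_+-(q_++q_-)\sigma(f)$. In particular $\|R(f)\|\le C$ on $\mathcal O$.

The derivatives of the attack in a direction $h\in C^2$ satisfy $\dot{\mathcal A}_0=0$ and

$$\dot{\mathcal A}_{j+1}=-y\epsilon\,D\Psi_U(\nabla f(\mathcal A_j))\big(\nabla h(\mathcal A_j)+\nabla^2f(\mathcal A_j)\dot{\mathcal A}_j\big).\tag{7.4}$$

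Hence $|\dot{\mathcal A}_j|\le C\epsilon\|\nabla h\|$. Put $W=\dot{\mathcal A}_k\circ\mathcal A_k^{-1}$. Differentiating (2.3) and changing variables gives, in the sense of distributions,

$$DR(f)h=-\sum_y\mathbb E_U\Big[q_{y,U}\,\sigma'(f)\,(h+\nabla f\cdot W)+\operatorname{div}\big(y\,q_{y,U}\,\sigma(-yf)\,W\big)\Big].\tag{7.5}$$

Since $2s>3$, both $K$ and $K\operatorname{div}$ map $L^\infty$ boundedly into $C^2$. Therefore $KR$ is bounded and locally Lipschitz from $\mathcal O$ to $C^2$. Equation (2.4) has a unique solution until it reaches the boundary of $\mathcal O$.

### 7.2 Proof of Proposition 3.1

In case 1, $\Psi=\nabla\Phi$ for a strictly convex function $\Phi$ whose unique minimum is at $0$. We claim that $b\not\equiv0$. For $k=1$, this follows from $\nabla g\not\equiv0$.

For $k\ge2$, the matrix $M\nabla^2g$ is similar to the symmetric matrix $M^{1/2}\nabla^2g\,M^{1/2}$. All its positive powers therefore have the same kernel, namely $\ker\nabla^2g$. If $b\equiv0$, then

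$$\nabla[\Phi(\nabla g)]=\nabla^2g\,\Psi(\nabla g)\equiv0 .$$

Evaluating at a maximum of $g$ shows that $\Phi(\nabla g)\equiv\Phi(0)$. Then $g$ is constant, a contradiction.

Now choose $x$ with $b(x)\ne0$ and set $\zeta=\pi b(x)/|b(x)|^2$. This gives $G(x,\zeta)>0$.

In case 2, periodicity gives $x$ and $i$ with $\partial_ig(x)>0$. For $\zeta=\theta e_i$, the sign of $G(x,\zeta)$ is opposite to that of

$$\mathbb E_U\big[(c_i^+-c_i^-)\cos(\theta b_i(x))\big].$$

As $\tau\to0$, we have $b_i(x)\to\min\{\alpha,1-U_i\}$ uniformly in $U$. Consider the limiting expectation when $\theta$ is an odd multiple of $\pi/\alpha$. The event $U_i<1-\alpha$ contributes a fixed negative number. The contribution of its complement tends to zero as $\theta\to\infty$, by the Riemann–Lebesgue lemma. Fix a large such $\theta$, and then take $\tau$ small. ∎

### 7.3 Proof of Theorem 3.2

#### An almost stationary point

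**Lemma 7.1.** *There are smooth functions $g_\epsilon$ with $\|g_\epsilon-g\|_{C^j}\le C_j\epsilon$ for every $j$ and $\|R(g_\epsilon)\|\le C\epsilon\ell^m$.*

*Proof.* Let $\mathcal B(f)=\log(q_+/q_-)$ be the Bayes logit of the data attacked through $f$. Then

$$R(f)=(q_++q_-)\big(\sigma(\mathcal B(f))-\sigma(f)\big).$$

Let $f,\tilde f$ range over a bounded subset of $C^\infty$. By (2.2) and the chain rule, $\mathcal A_k-\mathrm{id}=O(\epsilon)$ in every $C^j$. Moreover, the two attack maps differ in $C^{j+1}$ by at most $C_j\epsilon\|f-\tilde f\|_{C^{j+2}}$. The formula in (7.3) now gives

$$\|\mathcal B(f)-g\|_{C^j}\le C_j\epsilon,\qquad\|\mathcal B(f)-\mathcal B(\tilde f)\|_{C^j}\le C_j\epsilon\|f-\tilde f\|_{C^{j+2}} .$$

By induction, $\mathcal B^{n+1}(g)-\mathcal B^n(g)=O(\epsilon^{n+1})$ in every $C^j$, for each fixed $n$. Take $g_\epsilon=\mathcal B^{\lceil km\rceil}(g)$. ∎

#### Linearizing the residual

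Write $h_t=f_t-g_\epsilon$. Define

$$X(h)=\|h\|+\sqrt\epsilon\,\|\nabla h\|+\sqrt\epsilon\,\ell\,\|\nabla^2h\|$$

and

$$Jh(z)=\rho(z)h(z)-\epsilon\operatorname{div}\sum_y\mathbb E_U\big[\rho(z)M(z)\nabla h(z+v_y(z))\big].$$

We will use representations of the form

$$R(g_\epsilon+h)=-Jh+r_0+\sqrt\epsilon\operatorname{div}r_1 .\tag{7.6}$$

Call $h$ *$\eta$-small* if

$$\|h\|_{C^1}\le\eta,\qquad\epsilon\|\nabla^2h\|\le\eta,\qquad|\nabla h(x)-\nabla h(x')|\le\eta\big(|x-x'|+\epsilon^{k-1}\big)\ \text{ for all }x,x'.$$

The last condition controls the lag while still allowing curvature of order $\eta/\epsilon$.

**Lemma 7.2.** *Let $\sqrt\epsilon\le\eta\le c$ for a small constant $c$. If $h$ is $\eta$-small, then (7.6) holds with $\|r_0\|+\|r_1\|\le C\eta X(h)+C\epsilon\ell^m$.*

*Proof.* Let $f=g_\epsilon+\theta h$ with $0\le\theta\le1$. Then $f\in\mathcal O$ and $\|f-g\|_{C^1}\le C\eta$. By (7.3), $q_{y,U}=p_y+O(\eta)$.

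Put $d_j=\mathcal A_j-\mathcal A_{j-1}$. We have

$$d_1=-y\epsilon\big(\Psi_U(\nabla g(x))-U+O(\eta)\big).$$

Suppose that $1\le j\le k-1$ and $|d_j|\le C\epsilon^j$. The last smallness condition gives

$$\nabla f(\mathcal A_j)-\nabla f(\mathcal A_{j-1})=\nabla^2g(x)d_j+O(\eta\epsilon^j).$$

Hence $d_{j+1}=-y\epsilon\big(M(x)\nabla^2g(x)d_j+O(\eta\epsilon^j)\big)$. By induction, $d_k=-v_y(x)+O(\eta\ell)$.

Let $z=\mathcal A_k(x)$. Since $|z-x|\le C\epsilon$, we get $\mathcal A_{k-1}(x)=z+v_y(z)+O(\eta\ell)$. In (7.4), the term $\nabla^2f\,\dot{\mathcal A}_{k-1}$ is $O(\eta\|\nabla h\|)$. Therefore

$$W(z)=-y\epsilon M(z)\nabla h(z+v_y(z))+O\big(\sqrt\epsilon\,\eta X(h)\big).$$

Also $|\nabla f\cdot W|\le C\sqrt\epsilon X(h)\le C\eta X(h)$. Insert these estimates in (7.5) and use (2.1). Integrating over $\theta$ and adding $R(g_\epsilon)$ proves the lemma. ∎

#### The early stage

Put $t_1=\epsilon^{-1/4}$ and $\vartheta=\frac12\big(1-\frac d{2s}\big)\in(0,\frac12)$.

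**Lemma 7.3.** *The solution exists on $[0,t_1]$. On this interval,*

$$\|P_\Lambda(f_t-f_0)\|\le Ct\Lambda^{-2s},\qquad\|f_t\|_{C^2}\le C(1+t),\qquad\|h_t\|\le Ct^{-\vartheta}.$$

*Moreover, (7.6) holds for $h_t$ with $r_1=0$ and $\|r_0\|\le C(\|h_t\|^2+\epsilon^{3/4})$.*

*Proof.* The first two bounds follow from $\|R\|\le C$, and they keep the solution inside $\mathcal O$. Let $R_0(f)=(p_++p_-)(\sigma(g)-\sigma(f))$. By (7.3), $\|R(f_t)-R_0(f_t)\|\le C\epsilon^{3/4}$.

Let $\mathcal D(t)$ be the clean cross-entropy of $f_t$ minus that of $g$. The clean loss is convex, with $L^2$-gradient $-R_0$. The norm $\|u\|_H^2=\langle K^{-1}u,u\rangle$ is equivalent to the $H^s$ norm, uniformly in $\epsilon$. Convexity gives

$$\frac12\frac d{dt}\|f_t-g\|_H^2=\int(f_t-g)R(f_t)\le-\mathcal D+C\epsilon^{3/4}\|f_t-g\|_H .$$

So $\|f_t-g\|_H\le C$ and $\int_0^t\mathcal D\le C$. Furthermore,

$$\mathcal D'=-\langle R_0,KR\rangle\le\tfrac14\langle R-R_0,K(R-R_0)\rangle\le C\epsilon^{3/2}.$$

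It follows that $t\mathcal D(t)\le C+Ct^2\epsilon^{3/2}\le C$.

Since $s>d/2$, the functions $f_t$ are uniformly bounded, and so $\mathcal D\ge c\|f_t-g\|_{L^2}^2$. Interpolation between $L^2$ and $H^s$ gives $\|f_t-g\|\le Ct^{-\vartheta}$. The same bound follows for $h_t$.

Finally, $R_0(f_t)=-\rho h_t+O(\|h_t\|^2+\epsilon)$ and $Jh_t=\rho h_t+O(\epsilon\|h_t\|_{C^2})$. These give the last assertion. ∎

#### A time-dependent envelope

Put

$$n_\Lambda=1+\sqrt\epsilon\Lambda,\qquad\mu_\Lambda=n_\Lambda^2\Lambda^{-2s},\qquad z_\Lambda=n_\Lambda\Lambda^{-m}.$$

Here $\mu_\Lambda$ is the speed of block $\Lambda$, and $z_\Lambda$ is its weighted initial size. Note that $\mu_{1/\ell}\asymp\gamma$. Bernstein's inequalities give

$$c\sup_\Lambda n_\Lambda\|P_\Lambda h\|\le X(h)\le C\sum_\Lambda n_\Lambda(1+\ell\Lambda)\|P_\Lambda h\|.\tag{7.7}$$

Since $s<m<2s-1$, we can fix $\beta$ with $\frac12<\frac{m-1}{2s-2}<\beta<1$. Let $\bar t=\min\{t,1/\gamma\}$ and define

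$$w_0(t)=\sum_\Lambda z_\Lambda(1+\mu_\Lambda t)^{-\beta},\qquad w(t)=w_0(\bar t)\,e^{\Gamma\gamma t}.$$

The function $w_0$ decreases, while $t^\beta w_0(t)$ and $t^\beta w(t)$ increase.

When $\Lambda$ doubles, $z_\Lambda$ is multiplied by at most $2^{1-m}<1$, and $z_\Lambda\mu_\Lambda^{-\beta}$ is multiplied by at least $2^{(2s-2)\beta-(m-1)}>1$. Summing geometric series gives

$$w_0(1/\mu_\Lambda)\asymp z_\Lambda\qquad(\Lambda\ge1).\tag{7.8}$$

In particular, $w_0(t_1)\le C\epsilon^{m/(8s)}$. We also have

$$w(t)\ge\frac c{1+t},\qquad w(t)\ge c\,z_{1/\ell}\,e^{\Gamma\gamma t},\qquad w(t)\asymp\sqrt\epsilon\,\ell\,S(t)\ \text{ for }t\ge1/\gamma.\tag{7.9}$$

For every $\mu>0$,

$$\int_0^tw\le C\bar t\,w(t),\qquad\int_0^t\mu e^{-\mu(t-t')}w(t')\,dt'\le Cw(t),\qquad\int_0^te^{\Gamma\gamma(t-t')}w(t')\,dt'\le Ct\,w(t).\tag{7.10}$$

Indeed, $w_0(\bar t')\le(t/t')^\beta w_0(\bar t)$ for $t'\le t$, and $\beta<1$. This gives the third bound. It gives the second after splitting the integral at $t/2$. For the first, use it up to time $1/\gamma$ and integrate the exponential afterwards.

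#### Freezing the coefficients

From now on, $t\le CL/\gamma$. For fixed $x$, let $a(x,D)$ be the constant-coefficient multiplier with symbol (3.1). Choose $\kappa>0$ so that $\cos(\zeta\cdot b)\ge\frac12$ for $|\zeta|\le4\kappa$.

On the support of $\tilde\psi_\Lambda$,

$$|\partial_\xi^\nu a|\le C\mu_\Lambda\Big(\frac{1+\ell\Lambda}\Lambda\Big)^{|\nu|}.$$

If $\Lambda\le\kappa/\ell$, then $\operatorname{Re}a\ge c\mu_\Lambda$ there. Otherwise $t\mu_\Lambda\le CL$, and (3.2) gives $\operatorname{Re}a\ge-(\Gamma+C\epsilon)\gamma$. Thus (7.1) applies to $\tilde\psi_\Lambda e^{-ta(x,\cdot)}$ with

$$Q=Q_\Lambda(t)=\begin{cases}Ce^{-c\mu_\Lambda t},&\Lambda\le\kappa/\ell,\\ C(L\ell\Lambda)^{d+2}e^{\Gamma\gamma t},&\Lambda>\kappa/\ell.\end{cases}\tag{7.11}$$

The operator $a(x,D)$ is built from $K$, derivatives and translations. So for $u$ with spectrum in the support of $\psi_\Lambda$, we also have

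$$\|a(x,D)u\|\le C\mu_\Lambda\|u\|.\tag{7.12}$$

**Lemma 7.4.** *Suppose that on $[t',t]$ we have $X(h)\le Bw$, and that (7.6) holds with $\|r_0\|+\|r_1\|\le C\eta Bw$. Then for $j=0,2$ and every $x$,*

$$\Big|\nabla^jP_\Lambda h_t(x)-\big[e^{-(t-t')a(x,D)}\nabla^jP_\Lambda h_{t'}\big](x)\Big|\le C\,\frac{\Lambda^j}{n_\Lambda}\,\theta_\Lambda\,(\eta+\Lambda^{-1})\,Bw(t),$$

*where $\theta_\Lambda=1$ for $\Lambda\le\kappa/\ell$ and $\theta_\Lambda=(L\ell\Lambda)^{d+3}$ otherwise.*

*Proof.* Let $J_x$ be $J$ with $\rho$, $M$ and $v_y$ frozen at $x$, so that $KJ_x=a(x,D)$. The coefficients $\rho$ and $M$ are Lipschitz, and $|v_y(z)-v_y(x)|\le C\ell|z-x|$. Hence

$$\partial_th=-a(x,D)h+K(e_0+\sqrt\epsilon\operatorname{div}e_1),\qquad|e_0(z)|+|e_1(z)|\le C(\eta+|z-x|)Bw .$$

Apply $\nabla^jP_\Lambda$, use Duhamel's formula, and evaluate at $x$. By (7.1), the difference in the statement is at most

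$$C\Lambda^{j-2s}n_\Lambda(\eta+\Lambda^{-1})B\int_{t'}^tQ_\Lambda(t-t'')\,w(t'')\,dt''.$$

Now $\Lambda^{-2s}n_\Lambda=\mu_\Lambda/n_\Lambda$. For $\Lambda\le\kappa/\ell$, use the second bound in (7.10). Otherwise use the third, together with $t\mu_\Lambda\le CL$. ∎

#### The bootstrap

Fix the following powers of $L$:

$$\eta=L^{-2d-s-10},\qquad t_0=\eta^{-1/\vartheta},\qquad B=t_0^2/\eta .$$

Take $C_N$ large enough that $BL^{-C_N}\le\eta/L$.

**Lemma 7.5.** *The solution exists on $[0,T]$. For $t_0\le t\le T$,*

$$X(h_t)\le Bw(t),\qquad\|P_\Lambda h_t\|\le CB\Lambda^{-m}\log(2\Lambda)\,e^{\Gamma\gamma t}.\tag{7.13}$$

*There is $c_1\in(0,\frac12)$ such that $\|h_t\|_{C^2}\le\epsilon^{c_1}$ on $[t_1,1/\gamma]$. On $[t_1,T]$, the function $h_t$ is $\eta_1$-small, where $\eta_1=C(\epsilon^{c_1}+BL^{-C_N})$.*

*Proof.* By (7.2), Lemma 7.3 and (7.9),

$$\|P_\Lambda h_{t_0}\|\le Ct_0\Lambda^{-m}\log(2\Lambda),\qquad X(h_{t_0})\le C\eta Bw(t_0).\tag{7.14}$$

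Suppose that, up to some time $t^*\le T$, we have $X(h_t)\le Bw(t)$ for $t\ge t_0$ and $h_t$ is $\eta$-small for $t>t_1$. We prove the stated conclusions up to $t^*$, with the improvement $X(h_t)\le\frac12Bw(t)$. Since $\eta_1\le\eta/2$, continuity in $C^2$ then extends them to $T$. Smallness keeps the solution inside $\mathcal O$.

By Lemmas 7.2 and 7.3 and the lower bounds in (7.9), the representation (7.6) holds on $[t_0,t^*]$ with

$$\|r_0\|+\|r_1\|\le C\eta Bw .$$

*Step 1: regularity and smallness.* Integrating (2.4) directly and using (7.10) gives

$$n_\Lambda\|P_\Lambda(h_t-h_{t_0})\|\le C\mu_\Lambda\bar t\,Bw(t).\tag{7.15}$$

If $\mu_\Lambda\bar t\le1$, then $\mu_\Lambda\bar t\,w_0(\bar t)\le w_0(1/\mu_\Lambda)\le Cz_\Lambda$, and we use (7.15) and (7.14). If $\mu_\Lambda\bar t\ge1$, then $w_0(\bar t)\le Cz_\Lambda$, and we use (7.7). In both cases the second bound in (7.13) follows.

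On $[t_1,1/\gamma]$, we have $\|h_t\|\le CB\epsilon^{m/(8s)}$. Since $m>2$, interpolation with (7.13) gives $\|h_t\|_{C^2}\le\epsilon^{c_1}$. On $[1/\gamma,T]$, (7.9) gives

$$\|h_t\|_{C^1}\le CB\epsilon^{k-1}\cdot\epsilon S(t),\qquad\|\nabla^2h_t\|\le CBS(t).\tag{7.16}$$

As $\epsilon S(t)\le L^{-C_N}$, the function $h_t$ is $\eta_1$-small in both ranges.

*Step 2: blocks with $\Lambda\le L/\ell$.* Apply Lemma 7.4 from time $t_0$. For $\Lambda\le\kappa/\ell$,

$$z_\Lambda Q_\Lambda(t-t_0)\le Ct_0z_\Lambda(1+\mu_\Lambda t)^{-\beta}\le Ct_0w(t).$$

For $\kappa/\ell<\Lambda\le L/\ell$, (7.9) gives $z_\Lambda Q_\Lambda(t-t_0)\le CL^{2d+4}w(t)$.

After multiplication by $n_\Lambda(1+\ell\Lambda)$, the propagated initial term is therefore at most $CL^{2d+6}t_0^2w(t)$, by (7.14). The error in Lemma 7.4, with the same weight, is at most $C(\Lambda^{-1}+L^{2d+7}\eta)Bw(t)$. Our choices of $\eta$ and $B$ give

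$$n_\Lambda(1+\ell\Lambda)\|P_\Lambda h_t\|\le C(\Lambda^{-1}+L^{-3})Bw(t).\tag{7.17}$$

There are $O(L)$ such blocks.

*Step 3: blocks with $\Lambda>L/\ell$.* Here $\mu_\Lambda\bar t\le C(\ell\Lambda)^{2-2s}$. Using (7.14), (7.15), $m>2$ and $2s>3$, we obtain

$$\sum_{\Lambda>L/\ell}n_\Lambda(1+\ell\Lambda)\|P_\Lambda h_t\|\le Ct_0Lz_{1/\ell}+CL^{3-2s}Bw(t)=o(Bw(t)).\tag{7.18}$$

*Step 4: the lowest blocks.* Estimate (7.17) gives no gain for bounded $\Lambda$, so we use an energy estimate there.

The blocks with $\Lambda>L$ contribute at most $CBw/L$ to $\|h\|$. This follows from (7.17) for $\Lambda\le L/\ell$, and from (7.7) for larger $\Lambda$. Since $1/\rho$ is smooth,

$$\|h\|_{L^2}\le CL^s\|\rho h\|_{H^{-s}}+CBw/L .$$

By (7.6), $R(f_t)=-\rho h_t+r$ with $\|r\|_{H^{-1}}\le C\eta Bw$. So $Y=\int\rho h_t^2$ satisfies

$$Y'=2\langle\rho h_t,KR(f_t)\rangle\le-c\|\rho h_t\|_{H^{-s}}^2+C\eta^2B^2w^2\le-cL^{-2s}\big(Y-CL^{-2}B^2w^2\big).$$

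Let $E=Y/(Bw)^2$. Since $w'/w\ge-1/t_0$ almost everywhere on $[t_0,t^*]$,

$$E'\le-cL^{-2s}(E-CL^{-2})+2E/t_0 .$$

Now $t_0\ge L^{2s+2}$ and $E(t_0)\le C\eta^2$. It follows that $E\le CL^{-2}$. Bernstein's inequality yields

$$\|P_\Lambda h_t\|\le C\Lambda^{d/2}L^{-1}Bw(t).\tag{7.19}$$

Finally, apply (7.7). Use (7.19) for $\Lambda\le L^{1/d}$, (7.17) for $L^{1/d}<\Lambda\le L/\ell$, and (7.18) for the remaining blocks. This gives $X(h_t)=o(Bw(t))$ uniformly, which closes the bootstrap. ∎

Parts 1 and 2 of Theorem 3.2 follow from Lemma 7.5 and (7.16), with $c_0=c_1/2$ and $C_N$ large.

#### Identifying the leading term

Let $1/\gamma\le t\le T$. Let $\Theta$ be a large power of $L$, chosen below. The blocks of $V_t$ are

$$V_{t,\Lambda}(x)=\big[e^{-ta(x,D)}\nabla^2P_\Lambda f_0\big](x).$$

*Blocks with $\ell\Lambda<1/\Theta$.* By (7.16), $\|\nabla^2P_\Lambda h_t\|\le CB\ell\Lambda S(t)$. Since $\mu_\Lambda t\ge(\ell\Lambda)^{2-2s}$, (7.2) and (7.11) give $\|V_{t,\Lambda}\|\le CL\ell\Lambda S(t)$. Both sums are at most $CBL\Theta^{-1}S(t)$.

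*Blocks with $\ell\Lambda>\Theta$.* Here $t\mu_\Lambda\le1$. Apply (7.13) to $h_t$, and apply (7.12) and (7.2) to $V_t$. Both sums are at most $CBL\Theta^{2-m}S(t)$.

*Blocks with $1/\Theta\le\ell\Lambda\le\Theta$.* Lemma 7.3, the smoothness of $g_\epsilon$ and (7.12) give

$$\big\|P_\Lambda h_{t_1}-e^{-t_1a(x,D)}P_\Lambda f_0\big\|\le Ct_1\big(\Lambda^{-2s}+\mu_\Lambda L\Lambda^{-m}\big)\le\sqrt\epsilon\,\ell^m .$$

The last inequality uses $2s>m+1$ and $\gamma\le\epsilon^2$. Propagate this difference by (7.11). Then apply Lemma 7.4 from time $t_1$ with $\eta_1$ in place of $\eta$, as Lemmas 7.2 and 7.5 allow. We get

$$\|\nabla^2P_\Lambda h_t-V_{t,\Lambda}\|\le C(L\Theta)^{d+4}\eta_1BS(t).$$

Adding the three ranges gives

$$\|\nabla^2h_t-V_t\|\le CBL\Big(\Theta^{-1}+\Theta^{2-m}+(L\Theta)^{d+4}\eta_1\Big)S(t).$$

The number $B$ does not depend on $N$. Choose first $\Theta$, and then $C_N$, so that the right side is at most $L^{-N}S(t)$. This proves part 3. ∎

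### 7.4 Proof of Theorem 3.3

Apply Theorem 3.2 with $N=d+2$, and let $T$ be the resulting time.

#### A lower bound on the mean curvature

Fix a deterministic $t\in[1/\gamma,T]$. Let $(x_*,\zeta_*)$ attain $\Gamma$, and let $\Omega$ be the ball of radius $1/L$ about $x_*$.

Since $a(x,-\xi)=\overline{a(x,\xi)}$, the variable $\operatorname{tr}V_t(x)$ is a real centered Gaussian. Its variance is

$$\sum_\xi|\xi|^4\langle\xi\rangle^{-2m-d}e^{-2t\operatorname{Re}a(x,\xi)} .$$

Suppose that $x\in\Omega$ and $|\ell\xi-\zeta_*|\le1/L$. Then (3.2) and $\gamma t\le CL$ give $-t\operatorname{Re}a(x,\xi)\ge\Gamma\gamma t-C$. There are at least $c(L\ell)^{-d}$ such frequencies, so the variance is at least $cL^{-d}S(t)^2$. Consequently,

$$\mathbb P\big(|\operatorname{tr}V_t(x)|\le L^{-d-1}S(t)\big)\le C/L\qquad(x\in\Omega).$$

By Markov's inequality, with probability $1-O(1/L)$ the reverse inequality holds on at least half of $\Omega$. Theorem 3.2(3) now gives, with probability tending to one,

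$$\|\nabla^2h_t\|_{L^1}\ge L^{-2d-2}S(t).\tag{7.20}$$

#### The explosion time

At $t=T$, (7.20) shows that the threshold has been reached, provided $C_*\ge C_N+2d+3$. So $T_{\rm ex}\le T$.

For the other direction, $\|\nabla^2f_t\|\le C\epsilon^{-1/4}$ on $[0,1/\gamma]$, by Lemma 7.3 and Theorem 3.2(1). On $[1/\gamma,T]$, we have $\|\nabla^2f_t\|\le C+L^{C_0}S(t)$. Therefore

$$c\,\epsilon^{-1}L^{-C_*-C_0}\le S(T_{\rm ex})\le\epsilon^{-1}L^{-C_N}.$$

Taking logarithms proves (3.4).

#### The growth profile

At $t=uL/(\Gamma\gamma)$, we have $S(t)=\epsilon^{k(m-2)-u}$, and $t\in[1/\gamma,T]$ for small $\epsilon$. Theorem 3.2(2) gives the upper bound in part 2.

If $u>k(m-2)$, the lower bound follows from (7.20). Otherwise, note that $\nabla f_t$ has mean zero and converges uniformly to $\nabla g\not\equiv0$. Poincaré's inequality then gives $\|\nabla^2f_t\|_{L^1}\ge c$.

#### Gradient misalignment

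Let $k=1$ and $t=T$. By (7.20), $\|\nabla^2h_T\|_{L^2}\ge cL^{-2d-2}S(T)$. By (7.13), the frequencies above $\Theta/\epsilon$ contribute at most $CBL\Theta^{2-m}S(T)$ to this norm. This is less than half of the lower bound when $\Theta$ is a large enough power of $L$.

For $|\xi|\le\Theta/\epsilon$,

$$\mathbb E_\delta|e^{i\xi\cdot\delta}-1|^2\ge c\min\{1,\epsilon^2|\xi|^2\}\ge c\,\Theta^{-2}\epsilon^2|\xi|^2 .$$

Parseval's identity gives

$$\mathbb E_\delta\|\nabla h_T(\cdot+\delta)-\nabla h_T\|_{L^2}^2\ge c\,\Theta^{-2}L^{-4d-4}\big(\epsilon S(T)\big)^2=L^{-O(1)} .$$

The same quantity for $g_\epsilon$ is $O(\epsilon^2)$, so part 3 follows from the triangle inequality. ∎
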